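# Estimating Structural Vector Autoregression from Rare and Weak Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Gaussian input makes a structural vector autoregression (SVAR) identifiable, but an input consisting of a few shocks and Gaussian noise is almost Gaussian. We determine how much data such an input requires. Our main tool is an optimal quantitative Darmois–Skitovich theorem. It shows that invertibly mixing independent variables with densities creates dependence at least proportional to their Hellinger distance $h$ from the Gaussians. It needs no moments or smoothness, and its constant is universal.

Now consider an SVAR on $d$ nodes with bounded degree, lag, weights and variances, and nonzero weights of magnitude at least $b$. If the inputs are independent, lie in a known regular parametric class, and are at distance at least $h$ from the Gaussians, one trajectory of length $T\gtrsim\log(dT)/(b^2h^2)$ determines the graph. With unknown input scales, order $\log d/h^2$ steps are necessary for every input law with $h\le1/3$. For Gaussian noise with shocks of frequency $T^{-\beta}$, $1/2<\beta<1$, and size $\sqrt{2r\log T}$, the threshold for recovering the graph is exactly the Ingster–Donoho–Jin threshold for detecting that any shocks are present.

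## 1 Introduction

When causal effects act faster than a time series is sampled, the order of the observations does not reveal their direction. In general, neither do the covariances. The usual remedy is to assume independent non-Gaussian inputs [Shimizu et al., 2006, Hyvärinen et al., 2010, Lanne et al., 2017].

**SVAR with sparse input.** Misiakos and Püschel [2025] give this assumption a concrete meaning: a few significant events drive the data, and the remaining input is noise. Their method SpinSVAR models such input as Laplacian and minimizes a least absolute error. They prove identifiability and consistency for Laplacian input, and they also test the method on sparse shocks added to Gaussian noise.

**Challenges and limitations.** The sparser the shocks, the closer the input is to its Gaussian noise, and the weaker the property that identifies the graph. Thus the sparse input model raises a question that identifiability cannot answer: *how few and how small can the shocks be?*

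Existing sample bounds assume a gap in a moment or dependence statistic [Wang and Drton, 2020, Oh et al., 2025]. Shocks of frequency $p$ and logarithmic size change a fixed moment by about $p$, while its sampling error is $T^{-1/2}$. This suggests that about $\sqrt T$ shocks are needed, as does the analysis of contaminated Gaussians by Sokol et al. [2014]. We show that far fewer can suffice.

**Distance from Gaussianity.** Let $h$ be the Hellinger distance from an input law to the nearest Gaussian. An observer who sees the input directly needs order $1/h^2$ samples to reject normality. Under the assumptions below, recovering the whole graph from the output costs only logarithmically more.

**Contributions.**

- We prove a Darmois–Skitovich inequality for arbitrary densities in any dimension. Its dependence on both $h$ and the amount of mixing is optimal (Theorem 1).
- For SVARs with bounded degree, lag, weights and variances, and inputs in a known regular class, we bound the length needed for exact recovery from one trajectory (Theorem 2).
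- We prove lower bounds for unknown input scales. For parametric classes they match Theorem 2 up to constants when $1/(bh)$ is at most polynomial in $d$ (Theorem 3).
- For rare shocks in Gaussian noise, we find the exact recovery threshold in the same setting (Theorem 4). The graph can be recoverable even when the individual shocks cannot be located.

## 2 SVAR with Nearly Gaussian Input

**Structural vector autoregression.** We observe row vectors $x_0,\dots,x_{T-1}\in\mathbb R^d$, with $x_t=0$ for $t<0$ and

$$x_t=x_tB_0+x_{t-1}B_1+\dots+x_{t-k}B_k+s_t=x_{t,\mathrm{past}}W+s_t. \tag{1}$$

Here $B_0$ is acyclic, $x_{t,\mathrm{past}}=(x_t,\dots,x_{t-k})$, and the window graph $W$ stacks $B_0,\dots,B_k$. The inputs $s_{t,j}$ are independent, and $s_{t,j}$ has density $f_j$. Their means and scales may differ between nodes. Recovering the graph means finding the support of $W$.

**Example.** In a stock market, $s_{t,j}$ combines everyday fluctuations of stock $j$ with occasional news. News that is only a few standard deviations large is hard to distinguish from an ordinary day. We ask whether it still reveals which stock influences which.

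**Hellinger distance.** We write $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$. Recall that $H^2/2\le \mathrm{TV}\le H$ and that $H^2$ is subadditive over products. By Cauchy–Schwarz,

$$|\mathbb E_PF-\mathbb E_QF|\le H(P,Q)\big(\|F\|_{L^2(P)}+\|F\|_{L^2(Q)}\big). \tag{2}$$

The *non-Gaussianity* of a density is
$$h(f)=\min_{m\in\mathbb R,\ v>0}H\big(f,\mathcal N(m,v)\big).$$
It is invariant under shifting and scaling. The minimum exists because square roots of Gaussian densities tend weakly to zero when the parameters degenerate.

Call an edge $i\to j$ of $B_0$ *irreducible* if it is the only directed path from $i$ to $j$ in $B_0$. Set

$$h_*=\min_{i\to j\text{ irreducible}}\max\{h(f_i),h(f_j)\},$$

with $h_*=1$ if $B_0=0$. Many inputs can be exactly Gaussian while $h_*>0$.

**Assumptions.** For estimation we use known parameters $R\ge2$ and $0<b\le1/2$. Theorem 1 needs none of the following.

- **(A1)** $k\le R$. Each node has at most $R$ parents over all lags and at most $R$ children in $B_0$. Nonzero weights have magnitude in $[b,R]$.
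- **(A2)** All $f_j$ lie in a known class $\mathcal F$. Each $f\in\mathcal F$ has variance at least $1/R$ and fourth moment at most $R$. It also satisfies $f\le R$ and $\|f(\cdot+a)-f\|_1\le R|a|$ for all $a$.
- **(A3)** $\mathbb E x_{t,j}^2\le R$ for all $t,j$.

We write $N(\epsilon)$ for the size of a smallest $\epsilon$-net in $L^1$ of $\mathcal F$, consisting of members of $\mathcal F$. The class is *parametric* if $\log N(\epsilon)=O(\log(1/\epsilon))$.

## 3 Learning the SVAR

We first make identifiability quantitative, then give an estimator, and finally prove lower bounds. Complete proofs are in Appendix A.

**Identifiability.** Let $\ell,w\in\mathbb R^d$ satisfy $\ell\cdot w=1$. They split a random vector $s$ into the scalar $s\cdot\ell$ and the remainder $s-(s\cdot\ell)w$. Let $\operatorname{dep}(\ell,w)$ be the infimum of $H(\operatorname{law}(s),Q)$ over all laws $Q$ under which these two parts are independent.

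For example, let $y=sM$ with $M$ invertible, let $\ell$ be column $j$ of $M$, and let $w$ be row $j$ of $M^{-1}$. Then $\operatorname{dep}(\ell,w)$ measures how far $y_j$ is from being independent of the other coordinates of $y$.

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Let $s_1,\dots,s_d$ be independent with arbitrary densities $f_1,\dots,f_d$. Let $\ell\cdot w=1$ and $\vartheta_i=\ell_iw_i$. Then, for every $i$,*

$$\operatorname{dep}(\ell,w)\ \ge\ c\,\min\Big\{1,\sqrt{|\vartheta_i(1-\vartheta_i)|}\Big\}\,h(f_i).$$

*Proof sketch.* Take two independent copies of $s$. Exchanging their $i$th inputs preserves their joint law, and exchanging their values of $s\cdot\ell$ nearly preserves it. These exchanges are reflections, and in the main case a power of their product is a rotation by a substantial angle. Near invariance under this rotation controls both $\sqrt{f_i}$ and its Fourier transform, which gives compactness in $L^2$. A Hermite expansion then gives the linear dependence on $h$. See Appendices A.1 and A.2. ∎

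For two inputs with a common density $f$, rotated by an angle $\theta$, we obtain

$$c'\,|\sin2\theta|\,h(f)\ \le\ \operatorname{dep}\ \le\ \sqrt2\,h(f).$$

The upper bound follows by replacing $f$ with its nearest Gaussian. So at a fixed angle, the order $h(f)$ is exact for *every* density. Appendix A.4 shows that the dependence on the angle is also optimal.

**Estimator.** A node without instantaneous children equals a linear function of the other variables plus an independent error. We use Theorem 1 to show that, when $h_*>0$, every other node is measurably far from having this form.

Fix $\delta\in(0,1/2]$ and a smallest $\delta/(2dT)$-net $\mathcal F_0\subseteq\mathcal F$. Put $\omega=\delta/(RdT)^3$, and restrict weight magnitudes to the grid $(b+\omega\mathbb Z)\cap[b,R]$.

For a set $\mathcal V$ of nodes and $j\in\mathcal V$, a *candidate* is a conditional density for $x_{t,j}$ of the form

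$$q\ \propto\ g_0(x_{t,j}-x_{t,\mathrm{past}}a_0)\prod_{l=1}^{m}g_l(x_{t,i_l}-x_{t,\mathrm{past}}a_l). \tag{3}$$

Here $0\le m\le R$, $g_l\in\mathcal F_0$, and $i_l\in\mathcal V\setminus\{j\}$. Each $a_l$ has at most $R$ nonzero entries, all on the grid, and its lag-zero part is supported in $\mathcal V$. The vector $a_0$ does not involve $x_{t,j}$. We normalize in $x_{t,j}$ and put $q=0$ if the normalizer vanishes.

A candidate is *simple* if $m=0$. Let $\mathcal L(q)=\sum_t\log q_t$ be its log-likelihood on the data. Let $K$ be the largest number of candidates for any $(\mathcal V,j)$, and put $L=\log(4d^2K/\delta)$. Starting with all nodes in $\mathcal V$, repeat the following while nodes can be removed.

1. Mark each $j\in\mathcal V$ whose best simple candidate has log-likelihood within $L$ of its best candidate.
2. For each marked $j$, report the support of $a_0$ in its best simple candidate as its parents.
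3. Remove the marked nodes from $\mathcal V$.

**Theorem 2.** *Assume (A1)–(A3) and $h_*>0$. There is a constant $C$, depending only on $R$, such that the estimator recovers the window graph with probability at least $1-\delta$ whenever*

$$T\ \ge\ C\,\frac{\log N\big(\delta/(2dT)\big)+\log(dT/\delta)}{b^2h_*^2}.$$

*Proof sketch.* After rounding the model, the true conditional density is a candidate. It is simple if $j$ has no child in $\mathcal V$. Otherwise, Theorem 1 separates it from every simple candidate by a Hellinger distance of order $bh_*$, whatever the past. See Appendix A.3. ∎

The estimator does not need to know $h_*$. For a parametric class and fixed $R$, it examines polynomially many candidates.

**Lower bounds.** For even $d$ and a density $f$, define the *pair family* as follows. The nodes are split into $d/2$ fixed pairs, and there are no lagged edges. At every time step each pair follows either

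$$x_1=s_1,\qquad x_2=bx_1+\sqrt{1-b^2}\,s_2, \tag{4}$$

or the same model with the nodes exchanged. All the $s_i$ are independent with density $f$. The $2^{d/2}$ choices of orientations are the members of the family.

**Theorem 3.**

*(a) For every SVAR (1) with $B_0\ne0$, there is another SVAR in which one of its instantaneous edges is reversed, and whose data law is within total variation $\sqrt{2T}\,h_*$.*

*(b) Let $\eta=H(f,\mathcal N(0,1))\le1/3$. An estimator that recovers every member of the pair family with probability at least $1/2$ needs $T\ge\log(d/6)/(16\eta^2)$.*

*(c) Let $f(x)=(1+a\sin x)e^{-x^2/2}/\sqrt{2\pi}$ with $a>0$ small. Then $h(f)\asymp a$, and such an estimator needs $T\ge c\log(d/6)/(b^2h(f)^2)$.*

*Proof sketch.* Replace the two inputs of an irreducible edge by their nearest Gaussians. The edge can then be reversed without changing the data law. The factor $\log d$ comes from having to orient all pairs. See Appendix A.4. ∎

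Every density can be shifted and scaled so that $\eta=h(f)$. Now fix $\delta$, take a parametric class, and let $1/(bh_*)$ be at most polynomial in $d$. Theorem 2 gives $T=O(\log d/(b^2h_*^2))$. Part (b) shows that the dependence on $d$ and $h_*$ is optimal for every input shape with $h\le1/3$ that satisfies (A2). Part (c) shows that the dependence on $b$ is optimal in the worst case.

## 4 Related Work

**Non-Gaussian causal discovery.** Identifiability for ICA [Comon, 1994], LiNGAM [Shimizu et al., 2006] and non-Gaussian SVARs [Hyvärinen et al., 2010, Lanne et al., 2017] rests on the theorem of Darmois [1953] and Skitovich [1953]. Hoyer et al. [2008] allow some inputs to be Gaussian. Wang and Drton [2020] and Oh et al. [2025] give high-dimensional guarantees, the latter with optimal dependence on dimension and degree. Both assume a separation in the statistic being tested. We derive the separation from the input laws and show that its order is best possible. Gnecco et al. [2021] use extreme observations, but assume regularly varying tails.

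**Weak identification.** The closest earlier study is Sokol et al. [2014]. They contaminate Gaussian sources by a fixed law, work with distribution functions, and find a barrier at contamination $T^{-1/2}$. Montiel Olea et al. [2022] stress that identification near Gaussianity is fragile. Hoesch et al. [2024] develop inference that remains valid there, and Junare [2026] studies a diagnostic under excess kurtosis of order $T^{-1/2}$. Rates of the form $1/(b^2\nu^2)$, with $\nu$ a smooth measure of non-Gaussianity, are expected from local asymptotics, and we claim no novelty for that form. Our contribution is a measure that is correct for all densities, including those with rare shocks.

**Stability of Gaussian characterizations.** Klebanov and Yanushkevichius [1986] and Mahvari and Kramer [2023] prove stable versions of Bernstein's theorem through characteristic functions. Cuesta [2020] gives a quantum version under moment assumptions. Christ [2019] proves strong compactness for near extremizers of Young's inequality. We know of no earlier Darmois–Skitovich bound that is linear in Hellinger distance and holds for all densities.

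**Borrowed techniques.** Exchanging parts of two copies is the idea of the quantum product test [Harrow and Montanaro, 2013]. Our Cauchy–Schwarz step is of the kind used for the $U^3$ norm [Gowers, 1998]. Combining compactness with a local expansion follows Bianchi and Egnell [1991]. The estimator uses conditional likelihoods [Besag, 1975] and removes terminal nodes as in Ghoshal and Honorio [2018].

## 5 Application: Rare and Weak Shocks

**Model.** Let $s_{t,j}=\sigma_j(Z_{t,j}+\xi_{t,j})$, with standard Gaussian noise $Z_{t,j}$ and unknown scales $\sigma_j\in[1/2,2]$. All noise and shock variables are independent. The shock $\xi_{t,j}$ is zero with probability $1-p$ and otherwise equals $\pm\mu$, with sign probabilities that may depend on $j$. Fix $\beta\in(1/2,1)$ and $r>0$, and set

$$p=T^{-\beta},\qquad\mu=\sqrt{2r\log T}.$$

Each node receives about $T^{1-\beta}\ll\sqrt T$ shocks. Define

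$$r^*(\beta)=\begin{cases}\beta-\tfrac12,&\tfrac12<\beta\le\tfrac34,\\[2pt](1-\sqrt{1-\beta})^2,&\tfrac34<\beta<1.\end{cases}$$

This is the boundary of Ingster [1997] and Donoho and Jin [2004] for detecting shocks in a directly observed sequence with known noise law.

**Theorem 4.** *Assume this input model, (A1) and (A3), with $R,b$ fixed and $\log d=T^{o(1)}$.*

*(a) If $r>r^*(\beta)$, an estimator that knows neither $\beta$, $r$ nor the scales recovers the window graph with probability tending to one.*

*(b) If $r<r^*(\beta)$, the data laws of the two orientations of the single pair (4) have total variation distance tending to zero.*

*Proof sketch.* The quantity $Th(f_j)^2$ grows polynomially above the boundary and decays polynomially below it. The relevant class of Gaussian mixtures has polylogarithmic entropy. See Appendix A.5. ∎

Reliably locating individual shocks requires $r\ge\beta$, even when the input is observed [Donoho and Jin, 2004]. In the region $r^*(\beta)<r<\beta$, the graph is therefore recoverable although the events that identify it are not.

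**Least absolute error.** The loss used by SpinSVAR does not reach this boundary when the input scales differ.

**Proposition 5.** *In the pair (4) with this input model and $b$ known, choose the orientation with the smaller least absolute error. For all $\beta\in(1/2,1)$ and $r>0$, the probability of a correct choice tends to $1/2$.*

## 6 Limitations

The constant in Theorem 1 comes from compactness and is not explicit. Our estimator establishes what is statistically possible, but its enumeration is too expensive to replace SpinSVAR in practice, and we report no experiments. We assume linearity, independent inputs and no hidden nodes, and we do not optimize the dependence on the degree. For nonparametric classes, the upper and lower bounds differ by the entropy term. The lower bounds and Proposition 5 use unequal input scales. If the variances are known to be equal, even Gaussian input identifies the graph [Peters and Bühlmann, 2014].

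## 7 Conclusion

Mixing independent inputs creates dependence in proportion to their Hellinger distance from the Gaussians. For bounded-degree SVARs under our regularity assumptions, this distance determines how much data is needed to learn the graph. In the rare and weak model, shocks become sufficient to recover the graph at the same threshold at which their presence becomes detectable.

## A Mathematical Proofs and Computations

We use two classical results.

- **Darmois–Skitovich.** If $Y_1,\dots,Y_m$ are independent, and $\sum a_iY_i$ and $\sum b_iY_i$ are independent, then $Y_i$ is Gaussian or constant whenever $a_ib_i\ne0$.
- **Compactness in $L^2$** [Pego, 1985]. A sequence of unit vectors $\varphi_n\in L^2(\mathbb R)$ is precompact if the densities $|\varphi_n|^2$ and $|\hat\varphi_n|^2$ are both tight.

The Fourier transform is unitary, and $\gamma$ denotes the square root of the standard Gaussian density.

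### A.1 Near invariance under a rotation

For unit vectors $\varphi,\chi\in L^2(\mathbb R)$, put

$$F(u,v,z)=\varphi(x)\varphi(x')\chi(z),\qquad x=\frac{u+v}{\sqrt2},\quad x'=\frac{u-v}{\sqrt2}.$$

Let $\Gamma$ fix $u$ and act linearly on $(v,z)$ with determinant one, sending $v$ to $\rho v+\sigma z$. Write $\varepsilon=\|F\circ\Gamma-F\|_2$.

Let $X,X',Z$ be independent with densities $|\varphi|^2,|\varphi|^2,|\chi|^2$, and let $U=(X+X')/\sqrt2$ and $V=(X-X')/\sqrt2$. The laws of $(U,V,Z)$ and $\Gamma(U,V,Z)$ are within total variation $\varepsilon$. Hence so are the laws of $X$ and

$$\tilde X=a_+X+a_-X'+\sigma Z/\sqrt2,\qquad a_\pm=(1\pm\rho)/2.$$

Consequently $\kappa(t)=|\mathbb Ee^{itX}|$ satisfies

$$\kappa(t)\le\kappa(a_+t)\,\kappa(a_-t)+2\varepsilon. \tag{5}$$

The function $\kappa$ is even, continuous, and tends to zero at infinity.

Call $\Gamma$ *balanced* if it is the rotation $(v,z)\mapsto(\rho v+\sigma z,-\sigma v+\rho z)$ with $\rho^2+\sigma^2=1$ and $|\rho|\le1/2$. Then $a_\pm\in[1/4,3/4]$. Translating $\varphi$, or dilating $\varphi$ and $\chi$ by a common factor, does not change $\varepsilon$.

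**Lemma 6.** *Consider a sequence $(\varphi_n,\chi_n,\Gamma_n)$ with $\Gamma_n$ balanced and $\varepsilon_n\to0$. Let $t_n$ be the smallest $t>0$ with $\kappa_n(t)=1/2$, and let $m_n$ be a median of $X_n$. Along a subsequence:*

*(i) $t_n(X_n-m_n)$ and $t_nZ_n$ converge in law to Gaussians with the same positive variance, the second one centered.*

*(ii) For every $\delta>0$ there is $L$ such that, for large $n$, $\kappa_n(t)\le\delta$ for all $|t|\ge Lt_n$.*

*Proof.* Normalize so that $t_n=1$ and $m_n=0$, and drop the index $n$. On $[0,1]$ we have $\kappa\ge1/2$. Thus (5) gives, for $g=-\log\kappa$,

$$g(a_+t)+g(a_-t)\le g(t)+8\varepsilon,\qquad 0\le t\le1.$$

The averages $\bar g(s)=s^{-1}\int_0^sg$ satisfy the same inequality. So one of $\bar g(a_\pm s)$ is at most $\bar g(s)/2+4\varepsilon$. Starting from $\bar g(1)\le1$, we find for every $m$ some $s\in[4^{-m},1]$ with $\bar g(s)\le2^{-m}+8\varepsilon$.

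The characteristic function of $X-X'$ is $\kappa^2$. The standard truncation inequality gives

$$\mathbb P(|X-X'|>2\cdot4^m)\le\frac2s\int_0^s(1-\kappa^2)\le4\bar g(s)\le4(2^{-m}+8\varepsilon).$$

Hence the variables $X-X'$ are tight. Since $X$ has median zero, $\mathbb P(|X|>a)\le2\mathbb P(|X-X'|>a)$, so the $X$ are tight. Then the $\tilde X$ are tight, and so are the $Z$ because $\sigma^2\ge3/4$.

Pass to a subsequence on which the laws and rotations converge. The limiting law of $(U,V,Z)$ is exactly invariant. In the limit, therefore, $\tilde X$ is independent of
$$\tilde X'=a_-X+a_+X'-\sigma Z/\sqrt2.$$
By Darmois–Skitovich, the limits of $X$ and $Z$ are Gaussian or constant. The first is not constant because $\kappa(1)=1/2$. In the limit $V$ and $\rho V+\sigma Z$ have the same law, so $Z$ is centered and has the variance of $X$. This proves (i).

For (ii), let $\delta\le1/2$. Characteristic functions converge uniformly on compact sets. So there is $L$ such that, for large $n$, we have $\kappa\le\delta$ on $[L,4L]$ and $\delta^2+2\varepsilon\le\delta$. If $\kappa\le\delta$ on $[L,M]$ with $M\ge4L$, then (5) gives the same bound on $[L,4M/3]$. Induction completes the proof. ∎

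**Lemma 7.** *There is a universal $C$ such that $h(\varphi^2)\le C\varepsilon$ whenever $\varphi,\chi\ge0$ and $\Gamma$ is balanced.*

*Proof.* Otherwise there is a sequence with $h_n=h(\varphi_n^2)>0$ and $\varepsilon_n/h_n\to0$. In particular $\varepsilon_n\to0$. Apply Lemma 6 and normalize so that $t_n=1$ and $m_n=0$. We pass to subsequences freely.

*Step 1: $\varphi$ overlaps its typical translates.* Define
$$G_a(y)=\varphi(y)\varphi(y+a),\qquad A(a)=\|G_a\|_1.$$
Note that $a\mapsto\|G_a\|_2^2$ is the density of $X-X'$. Write $\psi(u,v)=\varphi(x)\varphi(x')$ and $J(v,\tilde v)=\int\psi(u,v)\psi(u,\tilde v)\,du$. Cauchy–Schwarz and two changes of variables give

$$1-\frac{\varepsilon^2}2=\langle F,F\circ\Gamma\rangle=\iint J(v,\rho v+\sigma z)\,\chi(z)\chi(-\sigma v+\rho z)\,dv\,dz\le\frac{\|J\|_2}{|\sigma|}.$$

In the orthogonal coordinates $a=(v+\tilde v)/\sqrt2$ and $a'=(v-\tilde v)/\sqrt2$, we have
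$$J=\sqrt2\int G_a(y)G_a(y+a')\,dy.$$
Young's inequality in the variable $a'$ yields $\|J\|_2^2\le2\int\|G_a\|_1^2\|G_a\|_2^2\,da$. Therefore

$$\mathbb E\,A(X-X')^2\ \ge\ \tfrac38\,(1-\varepsilon^2/2)^2. \tag{6}$$

*Step 2: strong convergence.* The Fourier transform commutes with orthogonal maps. Thus $(\hat\varphi_n,\hat\chi_n,\Gamma_n)$ has the same error $\varepsilon_n$, and Lemma 6 applies to it as well. The characteristic function of $|\hat\varphi_n|^2$ is $A_n$. Let $\tau_n$ be the first positive point where $A_n=1/2$.

Suppose that $\tau_n\to0$ along a subsequence. By Lemma 6(ii) with $\delta=1/2$,

$$\mathbb E\,A_n(X_n-X_n')^2\le\tfrac14+\mathbb P(|X_n-X_n'|<L\tau_n).$$

The last probability tends to zero, because $X_n-X_n'$ has a nondegenerate Gaussian limit. This contradicts (6).

So $\tau_n$ is bounded below. The density $|\hat\varphi_n|^2$ is even and has median zero. Lemma 6(i) now shows that $|\hat\varphi_n|^2$ and $|\hat\chi_n|^2$ are tight. Hence $\varphi_n$ and $\chi_n$ converge in $L^2$ along a subsequence. The limits are nonnegative, so they are the square roots of the Gaussian densities in Lemma 6(i).

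In particular $h_n\to0$, and the Gaussians nearest to $\varphi_n^2$ converge to the same limit as $\varphi_n^2$. After another translation and common dilation, we may assume that the nearest Gaussian is $\gamma^2$ and that $\chi_n\to\gamma$.

*Step 3: local expansion.* Let $e_m$ be the Hermite polynomials, orthonormal for $\gamma^2$. Optimality of the mean and variance of the nearest Gaussian says that $\varphi$ is orthogonal to $e_1\gamma$ and $e_2\gamma$. Thus, with $h=h_n$,

$$\varphi=\alpha\gamma+\eta,\qquad\eta=\sum_{m\ge3}\eta_me_m\gamma,\qquad\alpha=1-h^2/2,\qquad\|\eta\|_2=(1+o(1))h.$$

It follows that, in $L^2$,

$$F=\alpha^2\gamma(u)\gamma(v)\chi(z)+S+o(h),\qquad S=\big(\eta(x)\gamma(x')+\gamma(x)\eta(x')\big)\gamma(z).$$

Let $\Pi$ be the orthogonal projection onto functions of the form $\gamma(u)E(v,z)$. It commutes with composition by $\Gamma$ and fixes the first term of $F$. Hence

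$$\varepsilon\ge\|(1-\Pi)(S\circ\Gamma-S)\|_2-o(h).$$

For jointly standard Gaussians $Y,Y'$ with correlation $a$, we have $\mathbb E\,e_m(Y)e_{m'}(Y')=a^m\mathbf 1_{m=m'}$. The coordinates $x,x'$ are uncorrelated, as are their rotated versions. Each of $x,x'$ has correlations $a_+$ and $a_-$ with the two rotated coordinates. Therefore

$$\|S\circ\Gamma-S\|_2^2=4\sum_{m\ge3}\eta_m^2(1-a_+^m-a_-^m)\ge12a_+a_-\|\eta\|_2^2\ge\tfrac94\|\eta\|_2^2.$$

Averaging over a Gaussian $u$ sends $e_m(x)+e_m(x')$ to $2^{-m/2}(1+(-1)^m)e_m(v)$. Only even $m\ge4$ contribute, so $\|\Pi S\|_2\le\|\eta\|_2/2$. Hence $\|\Pi(S\circ\Gamma-S)\|_2\le\|\eta\|_2$. By Pythagoras, $\varepsilon\ge(\sqrt5/2-o(1))h$, a contradiction. ∎

### A.2 Proof of Theorem 1

Let $s'$ be an independent copy of $s$. Put $u=(s+s')/\sqrt2$ and $v=(s-s')/\sqrt2$, and let $\Psi$ be the square root of the density of $(u,v)$.

Exchanging $s\cdot\ell$ and $s'\cdot\ell$ while keeping both remainders is the reflection
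$$G(u,v)=\big(u,\ v-2(v\cdot\ell)w\big).$$
It preserves $Q\otimes Q$ for every $Q$ in the definition of $\operatorname{dep}$. Since $H(P\otimes P,Q\otimes Q)\le\sqrt2H(P,Q)$, the triangle inequality gives

$$\|\Psi\circ G-\Psi\|_2\le3\operatorname{dep}(\ell,w). \tag{7}$$

The reflection $D$ that changes the sign of $v_i$ preserves $\Psi$ exactly. Both maps preserve Lebesgue measure, so for every $m\ge1$,

$$\|\Psi\circ(DG)^m-\Psi\|_2\le3m\operatorname{dep}(\ell,w). \tag{8}$$

Write $\vartheta=\vartheta_i$. We may assume $\vartheta\notin\{0,1\}$. With the subscript $-i$ denoting deletion of coordinate $i$, put

$$z=v_{-i}\cdot\ell_{-i},\qquad y=\Big(u_{-i},\ v_{-i}-\frac{z\,w_{-i}}{1-\vartheta}\Big).$$

Since $\ell_{-i}\cdot w_{-i}=1-\vartheta$, the pair $(z,y)$ is a linear system of coordinates for $(u_{-i},v_{-i})$. In particular it is independent of $(u_i,v_i)$. The map $DG$ fixes $u_i$ and $y$, and it acts on $(v_i,z)$ by the matrix

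$$\begin{pmatrix}2\vartheta-1&2w_i\\-2\ell_i(1-\vartheta)&2\vartheta-1\end{pmatrix}.$$

This matrix has determinant one. Rescale $z$ so that its upper right entry is $\sigma_0=2\sqrt{|\vartheta(1-\vartheta)|}$. Its lower left entry is then $-\sigma_0$ if $0<\vartheta<1$, and $+\sigma_0$ otherwise. Let $\Gamma$ be its $m$th power.

Given $y$, the square root of the conditional density of $(u_i,v_i,z)$ has the form $F$ of Appendix A.1, with $\varphi=\sqrt{f_i}$. The square of the left side of (8) is the average over $y$ of the corresponding $\varepsilon^2$. Hence some $\chi\ge0$ has $\varepsilon\le3m\operatorname{dep}(\ell,w)$. It remains to choose $m$.

*Case $0<\vartheta<1$.* The matrix is a rotation. Let $\theta=\arcsin\sigma_0$ and $m=\lceil\pi/(3\theta)\rceil$. Then $m\theta\in[\pi/3,2\pi/3]$, so $\Gamma$ is balanced, and $m\le3/\sigma_0$. Lemma 7 gives $h(f_i)\le9C\operatorname{dep}(\ell,w)/\sigma_0$.

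*Case $\vartheta\notin[0,1]$.* Up to sign, the matrix is a hyperbolic rotation with parameter $\operatorname{arsinh}\sigma_0$. Some even $m\le C/\min\{1,\sigma_0\}$ gives $\rho\ge5$, and then $|a_\pm|\ge2$. At the largest $t$ with $\kappa(t)=1/2$, inequality (5) gives $1/2\le1/4+2\varepsilon$. Thus $\varepsilon\ge1/8\ge h(f_i)/12$, and the theorem follows. ∎

### A.3 Proof of Theorem 2

In this section, $c$ and $C$ denote positive constants that depend only on $R$.

**Lemma 8.** *Let the $s_l$ be independent with densities as in (A2). Suppose that $w_j=1$, that $\|w\|_2\le C$, and that all nonzero entries of $w$ have magnitude at least $b$. If $i\ne j$ and $w_i\ne0$, then every $\ell$ with $\ell\cdot w=1$ satisfies*
$$\operatorname{dep}(\ell,w)\ge cb\max\{h(f_i),h(f_j)\}.$$

*Proof.* Write $\varepsilon=\operatorname{dep}(\ell,w)$. Since $h\le\sqrt2$, we may assume that $\varepsilon/b$ is below a small constant. Let $\Sigma$ be the diagonal covariance matrix of $s$, which is also that of $v$.

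For $a\perp w$, the function $(v\cdot\ell)(v\cdot a)$ changes sign under $G$. Its mean is $a^\top\Sigma\ell$. Its $L^2$ norm is at most $C\|\ell\|_2\|a\|_2$, because the $v_l$ are independent and symmetric with bounded fourth moments. Thus (2) and (7) give

$$\Sigma\ell=\lambda w+e,\qquad\|e\|_2\le C\varepsilon\|\ell\|_2$$

for some scalar $\lambda$. Since $\Sigma\succeq I/R$ and $\varepsilon$ is small, we get $\|\ell\|_2\le C|\lambda|$, and hence $\|e\|_2\le|\lambda|b/2$.

Therefore each $\vartheta_l=\ell_lw_l$ lies between $1/2$ and $3/2$ times $\lambda w_l^2/\Sigma_{ll}$. These numbers sum to one, so $\lambda\ge c$ and $\vartheta_l\ge cw_l^2$ for all $l$. Both $\vartheta_i(1-\vartheta_i)$ and $\vartheta_j(1-\vartheta_j)$ are then at least $\vartheta_i\vartheta_j\ge cb^2$. Apply Theorem 1. ∎

**Rounding the model.** Replace each $f_j$ by a nearest member of $\mathcal F_0$, and round the magnitudes of the nonzero weights down to the grid. The graph is unchanged.

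Couple the two processes maximally, one variable at a time in causal order. By (A2) and (A3), the probability that they ever differ is at most

$$dT\Big(\frac{\delta}{4dT}+\frac12R^{5/2}\omega\Big)\le\frac\delta2.$$

Each $h(f_j)$ changes by at most $T^{-1/2}\le h_*/2$.

Let $\Theta$ be the matrix of total effects in a window of $k+1$ steps, so that $\Theta_{uv}$ is the coefficient of input $u$ in variable $v$. It equals $(I-A)^{-1}$, where $A$ is the adjacency matrix of the unrolled window, of order $n=d(k+1)\le dT$. By (A2) and (A3), its entries are at most $R$ in magnitude. Rounding changes $A$ by at most $n\omega$ in operator norm. By the resolvent identity, it changes $\Theta$ by at most $2(nR)^2n\omega\le1$.

It therefore suffices to prove success with probability $1-\delta/2$ for a model on the grid whose total effects are bounded by $R+1$.

**Likelihood ratios.** Let $\mathcal V$ contain the instantaneous parents of all its members, and let $j\in\mathcal V$. Given the past, $(x_{t,i})_{i\in\mathcal V}$ has density
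$$\prod_{i\in\mathcal V}f_i(x_{t,i}-x_{t,\mathrm{past}}W_i),$$
where $W_i$ is column $i$ of $W$. So the true conditional density $q^*$ of $x_{t,j}$, given the past and the other nodes of $\mathcal V$, is a candidate. It is simple if $j$ has no instantaneous child in $\mathcal V$.

For a candidate $q$, put $Z_t=\sqrt{q_t/q_t^*}$. Then $\mathbb E[Z_t^2\mid\text{past}]\le1$, so Markov's inequality gives

$$\mathbb P\big(\mathcal L(q)>\mathcal L(q^*)+L\big)\le e^{-L}. \tag{9}$$

**Nodes with a child.** Suppose that $j$ has an instantaneous child in $\mathcal V$. Let $i$ be the earliest such child in a causal order. The edge $j\to i$ is irreducible, since any other path would begin with an earlier child in $\mathcal V$.

Fix the past and a simple candidate $q$. The residual $x_{t,j}-x_{t,\mathrm{past}}a_0$ equals $s\cdot\ell$ plus a constant, where $s=(s_{t,l})_{l\in\mathcal V}$. Let $w$ be row $j$ of $I-B_0$, restricted to $\mathcal V$. Adding $w$ to $s$ increases $x_{t,j}$ by one and leaves the other nodes of $\mathcal V$ unchanged. Hence $\ell\cdot w=1$, and those other nodes are affine coordinates for $s-(s\cdot\ell)w$.

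Replacing $q^*$ by $q$ in the joint density makes the residual independent of those nodes. Lemma 8 therefore gives $\mathbb E[Z_t\mid\text{past}]\le1-cb^2h_*^2$. Consequently

$$\mathbb P\big(\mathcal L(q)\ge\mathcal L(q^*)-L\big)\le e^{L/2-cb^2h_*^2T}. \tag{10}$$

**Wrong parents.** Now suppose that $j$ has no instantaneous child in $\mathcal V$, and let $q$ be simple with the wrong support. Then $\Delta=a_0-W_j$ has at most $2R$ nonzero entries, and one has magnitude at least $b$. Put
$$Y_t=x_{t,\mathrm{past}}\Delta,\qquad D(y)=H\big(f_j(\cdot+y),g_0\big).$$
Given the past and the other nodes of $\mathcal V$, the mean of $Z_t$ is $1-D(Y_t)^2/2$.

Let $t\ge k$. The principal submatrix of $\Theta$ on the support of $\Delta$ is unit triangular in a causal order, with bounded size and entries. So its inverse is bounded, and some input at one of the times $t-k,\dots,t$ has a coefficient of magnitude at least $cb$ in $Y_t$. Resample this input to obtain $Y_t'$. Its density is at most $R$, so $|Y_t-Y_t'|\ge cb$ with probability at least $1/2$.

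The triangle inequality and (2), applied to the identity function, give
$$D(y)+D(y')\ge H\big(f_j(\cdot+y),f_j(\cdot+y')\big)\ge c\min\{1,|y-y'|\}.$$
Hence $\mathbb E D(Y_t)^2\ge cb^2$, conditionally on everything before time $t-k$. Under the same conditioning, Cauchy–Schwarz gives

$$\mathbb E\prod_{t'=t-k}^{t}Z_{t'}\le\Big(\mathbb E\prod_{t'=t-k}^{t-1}Z_{t'}^2\Big)^{1/2}\Big(\mathbb E\big(1-D(Y_t)^2/2\big)^2\Big)^{1/2}\le1-cb^2.$$

There are $\lfloor T/(k+1)\rfloor$ disjoint blocks of this kind, so

$$\mathbb P\big(\mathcal L(q)\ge\mathcal L(q^*)\big)\le e^{-cb^2T}. \tag{11}$$

**Union bound.** Counting the choices in (3) gives $L\le C(\log|\mathcal F_0|+\log(dT/\delta))$. For $T$ as in the theorem, each of (9)–(11) is therefore at most $e^{-L}$.

A correct run visits a deterministic sequence of at most $d$ sets $\mathcal V$. We take a union bound over these sets, their nodes and their candidates. With probability at least $1-2d^2Ke^{-L}=1-\delta/2$, none of the bad events occurs. Then every round marks exactly the nodes without a child in $\mathcal V$ and reports their true parents. ∎

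### A.4 Proof of Theorem 3

(a) Let the irreducible edge $i\to j$ attain $h_*$. Replace $f_i$ and $f_j$ by their nearest Gaussians. This changes the law of the inputs, and hence of the data, by at most $\sqrt{2T}\,h_*$ in Hellinger distance.

By irreducibility, there is a causal order in which $j$ immediately follows $i$. Given all earlier variables, $(x_{t,i},x_{t,j})$ is now Gaussian, with an affine mean and a constant covariance matrix whose off-diagonal entry is nonzero. Factoring this density in the opposite order gives an SVAR with the same data law and the edge $j\to i$.

(b) Let $D$ be the Hellinger distance between the two orientations of (4) for one time step. With standard Gaussian inputs, the orientations have the same law. Hence $D\le2\sqrt2\,\eta\le1$.

Over $T$ steps the affinity is $\alpha=(1-D^2/2)^T\ge e^{-TD^2}$. Since $1-\mathrm{TV}\ge\alpha^2/2$, the Bayes error for a uniformly random orientation is at least $\alpha^2/4$.

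Orient the pairs independently at random. The posterior factorizes, so every estimator succeeds with probability at most $(1-\alpha^2/4)^{d/2}\le e^{-d\alpha^2/8}$. Success probability $1/2$ requires $d\alpha^2\le6$, and therefore

$$T\ge\frac{\log(d/6)}{2D^2}. \tag{12}$$

Now use $D^2\le8\eta^2$.

(c) In $L^2$ we have $\sqrt f=\gamma+\frac a2\gamma\sin x+O(a^2)$. The nearest Gaussian is within $O(a)$ of $\gamma^2$, so its square root is $\gamma$ times a quadratic polynomial, up to $O(a^2)$. Since $\sin x$ is not a quadratic polynomial, $h(f)\asymp a$.

After relabeling, the standardized inputs of the two orientations differ by a rotation through $\theta=\arcsin b$. Let $\Phi=\sqrt f\otimes\sqrt f$. The density $f$ has second moment one and Fisher information

$$I(f)=1+a^2\int\frac{\cos^2x}{1+a\sin x}\,\gamma(x)^2\,dx\le1+2a^2.$$

Differentiating along the rotation gives

$$D^2\le\theta^2\|(x\partial_y-y\partial_x)\Phi\|_2^2=\theta^2\,\frac{I(f)-1}{2}\le\theta^2a^2.$$

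Insert this into (12). The same computation gives $\operatorname{dep}\le C\theta h(f)$ for the rotated pair. So the factor $\sqrt{|\vartheta_i(1-\vartheta_i)|}$ in Theorem 1 cannot be improved. ∎

### A.5 Rare and weak shocks

Let $f$ be the density of $Z+\xi$, and let $\eta=H(f,\gamma^2)$. The estimates for $\eta$ below are the classical ones behind the detection boundary; see also Cai and Wu [2014].

**Below the boundary.** By convexity of $H^2$, it suffices to treat positive shocks. Let $\Lambda=e^{\mu Z-\mu^2/2}$. We use $(\sqrt{1+y}-1)^2\le\min\{y^2,|y|\}$ with $y=p(\Lambda-1)$. For $1\le\lambda\le2$ this gives

$$\eta^2\le p^2+\mathbb E(p\Lambda)^\lambda=T^{-2\beta}+T^{-\beta\lambda+r\lambda(\lambda-1)}.$$

Take $\lambda=2$ if $\beta\le3/4$, and $\lambda=1/(1-\sqrt{1-\beta})$ otherwise. The last exponent is below $-1$ exactly when $r<r^*(\beta)$. The data laws of the two orientations then have squared Hellinger distance at most $8T\eta^2\to0$. This proves Theorem 4(b).

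**Above the boundary.** Let $r>r^*(\beta)$ and $q=\min\{4r,1\}$. The event $|x|\ge\sqrt{2q\log T}$ has Gaussian probability $P_0=T^{-q+o(1)}$. Under $f$, its probability is larger by

$$P_1=T^{-\beta-(\sqrt q-\sqrt r)_+^2+o(1)}.$$

Thus $\eta^2\ge(\sqrt{P_0+P_1}-\sqrt{P_0})^2\ge\frac18\min\{P_1^2/P_0,P_1\}$. There are two cases.

- If $r<1/4$, then $\beta<3/4$. The two exponents are $2r-2\beta$ and $-\beta-r$, and both exceed $-1$.
- If $r\ge1/4$, then $q=1$ and $\beta+(1-\sqrt r)_+^2<1$. Again both exponents exceed $-1$.

Hence $\eta^2\ge T^{-1+c}$ for some $c>0$ and all large $T$.

Let $\mathcal N(m,v)$ be the Gaussian nearest to $f$. Since $\eta^2\le2p\to0$, we have $(m,v)\to(0,1)$. Applying (2) to $x$ and $x^2$ gives $|m|+|v-1|\le C(h(f)+p\mu^2)$. By the triangle inequality, $\eta\le C(h(f)+p\mu^2)$. As $p\mu^2=o(T^{-1/2})$, we obtain $h_*^2\ge T^{-1+c/2}$ for large $T$.

**Entropy.** Let $a=\log T$. Let $\mathcal F$ consist of all laws of $\sigma(Z+\xi)$ with $\sigma\in[1/2,2]$, $|\xi|\le a$ and $\mathbb E\xi^4\le1$. This class satisfies (A2) once $R$ exceeds an absolute constant, and it contains the true inputs for large $T$.

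We bound its entropy by moment matching, as in Ghosal and van der Vaart [2001]. If $\xi$ and $\xi'$ have the same first $m$ moments, then the Hermite expansion of the densities $g,g'$ of $Z+\xi$ and $Z+\xi'$ gives

$$\|g-g'\|_1^2\le\int\frac{(g-g')^2}{\gamma^2}=\sum_{n>m}\frac{(\mathbb E\xi^n-\mathbb E\xi'^n)^2}{n!}\le4\sum_{n>m}\frac{a^{2n}}{n!}.$$

This is at most $(\epsilon/4)^2$ for $m=\lceil C(a^2+\log(1/\epsilon))\rceil$. By Carathéodory's theorem, $m+1$ atoms suffice to match these moments. Round their locations and the scale to precision $c\epsilon$, and their weights to precision $c\epsilon/m$. This gives a cover of radius $\epsilon/2$, and hence an $\epsilon$-net inside $\mathcal F$, with

$$\log N(\epsilon)\le C\big(a^2+\log(1/\epsilon)\big)\log(a/\epsilon).$$

For $\delta=1/T$, the numerator in Theorem 2 is therefore $T^{o(1)}$. This proves Theorem 4(a). ∎

**Proof of Proposition 5.** The difference between the two losses is $\sum_tF(x_t)$, where
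$$F(x)=|x_1|+|x_2-bx_1|-|x_2|-|x_1-bx_2|.$$
The function $F$ is Lipschitz, is not identically zero, and changes sign when its coordinates are exchanged. Deleting all shocks changes the sum by $O(Tp\mu)=o(\sqrt T)$ in expected absolute value. Without shocks, the $x_t$ are independent, nondegenerate Gaussian pairs with exchangeable coordinates. The summands then have mean zero and positive variance, and the central limit theorem finishes the proof. ∎
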